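# GLOBAL CONVERGENCE OF THE STOCHASTIC NEWTON–RAPHSON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The zero of a regression function $M$ is sought by fitting a least squares line to all the data and taking the next observation at the zero of the line. No truncation, step size or prior bound is used. It is shown that this process converges almost surely, from any two distinct starting points, for every monotone $M$ with a nonzero derivative at its zero. The function may be bounded or may grow arbitrarily fast. The errors are assumed to have continuous distributions, variances bounded away from zero, and bounded moments of some order greater than two. The fitted slope is strongly consistent. If the error variance is continuous at the zero, the approximations are asymptotically normal with minimal variance. The same holds for a class of nonmonotone functions containing those considered by Anbar (1978). For normal errors of constant variance, the first $n/(\log n)^{\kappa_n}$ observations may be left out of the fit if $\kappa_n\to\infty$, with arbitrarily small probability of failure when the discarding starts late enough. For constant $\kappa_n$, the approximations and the slope cannot both be strongly consistent.

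AMS subject classification: 62L20, 62L05.

Key words and phrases: Stochastic Approximation, Iterated Least Squares, Global Convergence, Efficient Estimation.

## 1. Introduction

The Newton–Raphson (NR) method solves $M(x)=0$ by replacing $M$ with a line and moving to the zero of that line. It has no constants to be chosen, and it does not depend on the units of $x$ and $M$. Its weakness is that convergence is only local. Even for the increasing function $\arctan x$ it diverges from a distant starting point.

Suppose that $M$ can only be observed with error. Robbins and Monro (1951) approximated its zero $\theta$ by a recursion with prescribed steps, such as $X_{n+1}=X_n-AY_n/n$, where $Y_n$ is the observation at $X_n$. Blum (1954) proved almost sure convergence when $M$ grows at most linearly. Without such a condition the Robbins–Monro (RM) process can diverge, as it does for $M(x)=x+x^3$. By the results of Sacks (1958), the smallest asymptotic variance of $n^{1/2}(X_n-\theta)$ is $\sigma^2/\alpha^2$, where $\alpha=M'(\theta)$ and $\sigma^2$ is the error variance at $\theta$. To attain it one needs $A=1/\alpha$. Venter (1967) estimated $\alpha$ from pairs of observations.

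Anbar (1978) proposed a return to the NR idea. Choose $X_1\ne X_2$, and for $n\ge2$ let $X_{n+1}$ be the zero of the least squares line through $(X_1,Y_1),\dots,(X_n,Y_n)$. Thus

$$X_{n+1}=\bar X_n-\bar Y_n/b_n,\qquad b_n=S_n^{-1}\sum_{i=1}^n(X_i-\bar X_n)Y_i,\qquad S_n=\sum_{i=1}^n(X_i-\bar X_n)^2. \tag{1}$$

He also suggested fitting the line only to the observations numbered $m(n),\dots,n$. Because $M$ may be nonlinear, he set (1) aside and studied the RM process with $1/A$ replaced by the least squares slope, truncated to a known interval $[\alpha_1,\alpha_2]$. He proved its efficiency when

$$K|x-\theta|<|M(x)|<K_1|x-\theta|\qquad(x\neq\theta), \tag{2}$$

$\alpha_2<2K$, and $m(n)=o((\log n)^{1/2+\varepsilon})$ for every $\varepsilon>0$. Lai and Robbins (1979, 1981) relaxed the truncation and showed that such schemes have cost $\sum_1^n(X_i-\theta)^2\sim\sigma^2\alpha^{-2}\log n$.

The early evidence about (1) itself was discouraging. Anderson and Taylor (1976) simulated it for linear $M$, with the approximations confined to a known interval containing $\theta$. Lai and Robbins (1982) showed that this confined process can stay at an endpoint forever with positive probability. They obtained efficient modifications by truncating the slope. Recently Liu (2026) proved stability and consistency of the unmodified least squares regulator for *linear* systems with unknown input gain.

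Efficiency can also be reached by other kinds of procedure. Averaging (Ruppert (1988), Polyak and Juditsky (1992)) requires a step size sequence and the sign of the slope. It can be freed of growth conditions by expanding truncations (Chen and Zhu (1986), Chen (1993)). The method of Yu, Banerjee and Ritov (2025) uses sequential sign tests and needs a bracketing interval and a bound on the noise. We know of no earlier convergence theorem for (1) with nonlinear $M$.

In this paper it is shown that (1) needs no modification. Assume the moment conditions of Anbar (1978), and let the errors have continuous distributions. Then (1) is strongly consistent and efficient for **every monotone function with a nonzero derivative at its zero**, whatever its growth. Examples are $\arctan x$, $x+x^3$ and $e^x-1$. The same is true of the nonmonotone functions covered by Anbar's theorem. The process therefore keeps the freedom from tuning of the NR method, and it converges in cases where the NR and RM methods fail. For normal errors we also find the threshold for $m(n)$, provided that the discarding starts late.

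The starting point is an identity for the explained sum of squares. Recursions of this type go back to Lai and Wei (1982), and Liu (2026) uses one to obtain a logarithmic lower bound on the information, as we do. The main work here is to prove that $\{X_n\}$ is bounded. The fitted slope can drift downward only while $X_n$ lies between $\theta$ and $\bar X_n$, and at those times it turns out to be safely positive. Once the slope is positive, $|X_n|$ can set a new record only if nearly all earlier design points lie in two clusters. Repeated records destroy that configuration.

## 2. The results

At each real $x$ one can observe $Y(x)=M(x)+Z(x)$, where $\mathrm EZ(x)=0$. The following conditions will be referred to.

(M1) $M$ is measurable and bounded on bounded sets, and $(x-\theta)M(x)>0$ for $x\ne\theta$.

(M2) $M(x)=\alpha(x-\theta)+\delta(x-\theta)$, where $0<\alpha<\infty$, $\delta(0)=0$ and $\delta(x)=o(x)$ as $x\to0$.

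(M3) $M$ is nondecreasing.

(M4) There is a constant $K$ such that

(i) $|M(x)|\le K|M(y)|$ whenever $x$ lies between $\theta$ and $y$,

(ii) $|x-\theta|\le K|M(x)|$ for all $x$.

(Z1) (i) $\sup_x\mathrm E|Z(x)|^q<\infty$ for some $2<q\le4$,

(ii) $\inf_x\mathrm EZ^2(x)>0$.

(Z2) Each $Z(x)$ has a continuous distribution.

(Z3) $\mathrm EZ^2(x)\to\sigma^2$ as $x\to\theta$.

(Z4) Each $Z(x)$ is normal with variance $\sigma^2>0$.

**Remark.** Only one of (M3) and (M4) is needed. Neither bounds $|M|$ from above, and (2) implies (M4). The process is unchanged when the $Y_n$ are multiplied by a nonzero constant, so all the results hold for $-M$ as well.

Let $X_1\neq X_2$ be real numbers and let $\mathscr F_n$ be generated by $Y_1,\dots,Y_n$. Given $\mathscr F_{n-1}$, the variable $Y_n$ is distributed as $Y(X_n)$. Write $M_n=M(X_n)$ and $Z_n=Y_n-M_n$.

**Theorem 1.** *Assume* (M1), (M2), (Z1), (Z2), *and either* (M3) *or* (M4). *Then with probability one $b_n\ne0$ for all $n\ge2$, and the process* (1) *converges to $\theta$.*

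**Remark.** A condition such as (Z1)(ii) is needed. Take $M(x)=\max(-1,\min(x,1))$, $X_1=1$ and $X_2=2$. Let $Z(x)$ be standard normal for $x<2$ and zero for $x\ge2$. If $Z_1>0$, then by induction $b_nS_n=Z_1(1-\bar X_n)<0$ and $X_{n+1}>X_n$ for all $n\ge2$.

The proof requires six lemmas, in which the hypotheses of Theorem 1 are assumed. We take $\theta=0$. Unless otherwise stated, $c$ and $C$ are positive finite quantities which may depend on the sample point but not on time, and relations hold a.s. for large indices. Either of (M3) and (M4) gives (M4)(i) and

$$|M(x)|\ge c\min(|x|,1). \tag{3}$$

The hypotheses are invariant under $(x,y)\mapsto(-x,-y)$. This symmetry will be used to fix signs.

Put

$$r_n=\sum_1^nX_i^2,\quad R_n=\sum_1^nX_iY_i,\quad W_n=\sum_1^nZ_i,\quad d_n=X_n-\bar X_n,\quad Q_n=\sum_1^n(X_i-X_n)^2=S_n+nd_n^2,$$

$$h_n(x,y)=\frac1n+\frac{(x-\bar X_n)(y-\bar X_n)}{S_n}=\frac1{nS_n}\sum_1^n(X_i-x)(X_i-y).$$

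Let $a_1=1$, and let $a_n=h_n(X_n,X_n)=Q_n/(nS_n)$ for $n\geq2$. Define

$$\Lambda_n=\sum_1^na_i,\qquad J_n=\sum_2^n(1-S_{i-1}/S_i).$$

Since $S_n-S_{n-1}=nd_n^2/(n-1)$, we have $a_n=1-(n-1)S_{n-1}/(nS_n)$. Hence

$$\log n\le\Lambda_n\le\min\{n,\,C+\log(nS_n)\},\qquad J_n\le\min\{\Lambda_n,\,1+\log(S_n/S_2)\}. \tag{4}$$

Also $J_n/S_n$ is nonincreasing, and $J_n\to\infty$ if $S_n\to\infty$.

The function $h_n$ is the reproducing kernel of the affine functions under the inner product $\langle f,g\rangle_n=\sum_1^nf(X_i)g(X_i)$. So $h_n(x,x)$ is the maximum of $f(x)^2/\|f\|_n^2$ over affine $f\neq0$, and it is nonincreasing in $n$. In particular, for such $f$,

$$a_i\ge h_n(X_i,X_i)\ge f(X_i)^2/\|f\|_n^2\qquad(i\le n). \tag{5}$$

Finally, let $f_n(x)=b_n(x-X_{n+1})$ be the fitted line, and put $H_n=\|f_n\|_n^2=n\bar Y_n^2+b_n^2S_n$.

**Lemma 1.** *With probability one no $b_n$ vanishes, and for $n\ge3$*

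$$f_n(x)=f_{n-1}(x)+h_n(x,X_n)Y_n, \tag{6}$$

$$b_n=b_{n-1}+d_nY_n/S_n,\qquad X_{n+1}=X_n-a_nY_n/b_n, \tag{7}$$

$$H_n=H_{n-1}+a_nY_n^2,\qquad H_{n-1}=b_{n-1}^2Q_n, \tag{8}$$

$$R_{n-1}=b_{n-1}(S_n-n\bar X_nd_n),\qquad R_n^2\le r_nH_n. \tag{9}$$

**Proof.** By (Z2), $b_2\ne0$ a.s. Suppose $b_{n-1}\ne0$. If $Y_n$ were zero, the new point would lie on $f_{n-1}$ and the fit would not change. Since $f_n(x)=\sum_1^nh_n(x,X_i)Y_i$, this proves (6). Comparing slopes gives the first part of (7), and then $b_n\neq0$ a.s. by (Z2). Putting $x=X_n$ in (6) gives the second part.

The two terms of (6) are orthogonal because $f_{n-1}(X_n)=0$. This gives (8). The normal equations say that $R_n$ is the inner product of $f_n$ with the identity function, which gives (9). ∎

We use two consequences of the martingale convergence theorem of Chow (1965). Let $w_i$ be predictable. Then $\sum_1^nw_iZ_i=o(\sum_1^nw_i^2)+O(1)$. If $0\le w_i\le1$, and $\zeta_i$ are martingale differences with bounded conditional moments of order $q/2$, then $\sum_1^nw_i\zeta_i=o(\sum_1^nw_i)+O(1)$. Applied to (8), these laws and (Z1) give

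$$c\sum_1^na_i(1+M_i^2)\le H_n\le C\sum_1^na_i(1+M_i^2),\qquad a_nZ_n^2=o(\Lambda_n). \tag{10}$$

Let $\ell_n=\log\log(n+20)$. The martingale law of the iterated logarithm (Stout (1970), with the truncation used by Anbar (1978)) gives

$$W_n=O((n\ell_n)^{1/2}). \tag{11}$$

Fix $\gamma$ with $1/q<\gamma<1/2$.

**Lemma 2.** *Almost surely, for all $n\ge k\ge3$ and all real $x$,*

$$\Big|\sum_1^nX_iZ_i\Big|\le Cr_n^{1/2}\min\{\Lambda_n,\log(2+r_n)\}^\gamma,\qquad\Big|\sum_1^nd_iZ_i\Big|\le CS_n^{1/2}J_n^\gamma, \tag{12}$$

$$\Big|\sum_{i=k}^nd_iZ_i/S_i\Big|\le CJ_k^\gamma S_k^{-1/2}, \tag{13}$$

$$\Big|\sum_{i=k}^nh_i(x,X_i)Z_i\Big|\le C\Lambda_k^\gamma k^{-1/2}+C|x-\bar X_k|J_k^\gamma S_k^{-1/2}. \tag{14}$$

**Proof.** Let $u_i$ be predictable $p$-vectors. Let $U_i$, $i\geq 2$, be predictable positive definite matrices with $U_i\ge U_{i-1}+u_iu_i'$. Put $I_n=1+\sum_3^n(1-\det U_{i-1}/\det U_i)$.

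Let $\tau_1=3$, and let $\tau_{j+1}$ be the first $n$ with $\det U_n\ge2\det U_{\tau_j}$. For $\tau_j\le k<\tau_{j+1}$ we have $U_k\le2U_{\tau_j}$ and $j\le2I_k$.

Since $U_i^{-1}u_iu_i'U_i^{-1}\le U_{i-1}^{-1}-U_i^{-1}$, the predictable vectors $U_{\tau_j}^{1/2}U_i^{-1}u_i$, $i\ge\tau_j$, have squared norms with sum at most $p+1$. By Burkholder's inequality (Hall and Heyde (1980), Theorem 2.11), the maximal partial sum of their products with the $Z_i$ has a $q$th moment bounded uniformly in $j$. By the Borel–Cantelli lemma this maximum is $O(j^\gamma)$. Hence

$$\sup_{n\ge k}\Big|U_k^{1/2}\sum_{i=k}^nU_i^{-1}u_iZ_i\Big|\le CI_k^\gamma .$$

When $p=1$, the same argument bounds the partial sums of $u_iZ_i$ within the $j$th block by $Cj^\gamma U_{\tau_j}^{1/2}$. Summing the geometric series gives $|\sum_3^nu_iZ_i|\le CU_n^{1/2}I_n^\gamma$.

The choices $(u_i,U_i)=(X_i,r_i)$ and $(d_i,S_i)$ give (12) and (13). Here we use $X_i^2/r_i\le a_i$, which follows from (5).

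Next take $u_i=(1,X_i)'$ and $U_n=\sum_1^nu_iu_i'$. Then $I_n\le\Lambda_n$ and $h_i(x,X_i)=(1,x)U_i^{-1}u_i$. Since $h_k(\bar X_k,\bar X_k)=1/k$, we obtain (14) for $x=\bar X_k$. The general case follows from (13) and the identity $h_i(x,X_i)=h_i(\bar X_k,X_i)+(x-\bar X_k)d_i/S_i$. ∎

The next lemma is a normalized form of a result of Gundy (1967).

**Lemma 3.** *Almost surely on $\{r_n\to\infty\}$, $\ \limsup r_n^{-1/2}\sum_1^nX_iZ_i>0$.*

**Proof.** By (Z1) and $\mathrm EZ(x)=0$, there is a constant $0<\varepsilon\le1/4$ with $\mathrm E(Z(x)^\pm)^2\ge4\varepsilon$ for all $x$. Let $\xi_n=r_n^{-1/2}\sum_1^nX_iZ_i$ and $v_n=X_nr_n^{-1/2}$. Then $\xi_n=t_n+v_nZ_n$, where $t_n=(1-v_n^2)^{1/2}\xi_{n-1}$.

Put $F(t)=t+((t+\varepsilon)^+)^2$. The increment $F(\xi_n)-F(\xi_{n-1})$ is at least

$$\tfrac12\varepsilon v_n^2+v_nZ_n\qquad\text{if }\xi_{n-1}<-\varepsilon,$$

$$-2\varepsilon v_n^2+F'(t_n)v_nZ_n+((v_nZ_n)^+)^2\qquad\text{if }|\xi_{n-1}|\le\varepsilon.$$

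Suppose that $\xi_n\le\varepsilon$ for all large $n$. We have $\sum v_n^2=\infty$, so the two strong laws give $F(\xi_n)\ge(\varepsilon/2-o(1))\sum_3^nv_i^2\to\infty$. This is impossible, since $F(\xi_n)\le F(\varepsilon)$. ∎

Let $\Omega=\{\sup_n|X_n|=\infty\}$. On $\Omega$ the quantities $r_n$, $S_n$ and $J_n$ tend to infinity. Call the index $n$ *inner* if $d_nX_n<0$, that is, if $X_n$ lies strictly between $0$ and $\bar X_n$. At every other index $d_nM_n\ge0$, so by (7) the slope can decrease there only through the error.

**Lemma 4.** *Almost surely on $\Omega$, as $n\to\infty$ through inner indices,*

$$b_{n-1}\ge c(J_n/S_n)^{1/2},\qquad b_n/b_{n-1}\to1,\qquad X_{n+1}-X_n=o((Q_n/n)^{1/2}).$$

**Proof.** We may assume $0<X_n<\bar X_n$. Write $x=\bar X_n$ and $s=(S_n/n)^{1/2}$. We first show that

$$J_n\le CS_n/\max(1,x^2). \tag{15}$$

If $x\le4|X_1|+1$, this follows from (4). Otherwise note that $|X_i-X_1|^2\le2S_i$. Each $i\le n$ with $S_i\le x^2/32$ therefore has $|X_i|\le x/2$ and contributes at least $x^2/4$ to $S_n$. There are at most $4S_n/x^2$ such indices, and $i=1$ is one of them. The remaining indices contribute at most $1+\log(32S_n/x^2)$ to $J_n$. This proves (15).

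*The sign of $b_{n-1}$.* Since $-d_n=|d_n|<x$, (8) and (9) show that $R_{n-1}$ has the sign of $b_{n-1}$ and that

$$|R_{n-1}|\ge|b_{n-1}|Q_n\ge(H_{n-1}S_n)^{1/2}.$$

Suppose $x<4s$. Then $r_n\le17S_n$, and (M1), (10) and (12) give

$$R_{n-1}\ge-CS_n^{1/2}\Lambda_n^\gamma>-(H_{n-1}S_n)^{1/2}.$$

Hence $b_{n-1}>0$.

Suppose $x\ge4s$, and put $\mu=M(x-2s)$. By Chebyshev's inequality, at least $n/2$ indices $i<n$ have $X_i\ge x-2s\ge x/2$. By (M4)(i) and $r_n\le2nx^2$,

$$\sum_1^{n-1}X_iM_i\ge cnx\mu\ge c(nr_n)^{1/2}\mu .$$

By (3), $n\mu^2\ge c\min(r_n,n)$, so the first sum in (12) is of smaller order. Thus $R_{n-1}\ge c(nr_n)^{1/2}\mu$. Again $b_{n-1}>0$, and (9) gives

$$H_{n-1}\ge cn\mu^2. \tag{16}$$

*The size of the step.* Put

$$\varepsilon_n=\frac{(Q_n/n)^{1/2}|Y_n|}{S_nb_{n-1}}=\Big(\frac{na_n^2Y_n^2}{H_{n-1}}\Big)^{1/2}.$$

By (7), $|b_n/b_{n-1}-1|\le\varepsilon_n$ and $|X_{n+1}-X_n|=\varepsilon_n(Q_n/n)^{1/2}b_{n-1}/|b_n|$. It remains to bound $b_{n-1}$ from below and to show that $\varepsilon_n\to0$.

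First let $|d_n|\le4s$. Then $Q_n\le17S_n$ and $na_n\le17$, so $b_{n-1}^2=H_{n-1}/Q_n\ge cJ_n/S_n$. By (5),

$$a_i\ge\max\{1/n,(X_i-X_n)^2/Q_n\}\ge|X_i-X_n|(nQ_n)^{-1/2}.$$

Since $\bar X_n>X_n$, we have $\sum(X_i-X_n)^+\ge\frac12\sum|X_i-X_n|\ge\frac12Q_n^{1/2}$. So the indices $i<n$ with $X_i>X_n$ have $\sum a_i\ge\frac12n^{-1/2}$. By (10) and (M4)(i), $H_{n-1}\ge cn^{-1/2}M_n^2$. Therefore

$$\varepsilon_n^2\le Cn^{-1/2}+Ca_nZ_n^2/\Lambda_n\to0 .$$

Now let $|d_n|>4s$. Then (16) holds, $M_n\le K\mu$, and $Q_n\le2nd_n^2\le2nx^2$. By (8), (3) and (15),

$$b_{n-1}\ge c\mu/x\ge c/\max(1,x)\ge c(J_n/S_n)^{1/2}.$$

Using (13) and (15),

$$\varepsilon_n\le\frac{2|d_n|(M_n+|Z_n|)}{S_nb_{n-1}}\le\frac{Cx^2}{S_n}+CJ_n^{\gamma-1/2}\to0.\qquad∎$$

**Lemma 5.** *Almost surely on $\Omega$, $\ b_n\ge c(J_n/S_n)^{1/2}$ for all large $n$.*

**Proof.** Suppose that there are infinitely many inner indices, and let $k$ be the last one not exceeding $n$. By (7), (13) and Lemma 4,

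$$b_n\ge b_k-CJ_k^\gamma S_k^{-1/2}\ge c(J_k/S_k)^{1/2}\ge c(J_n/S_n)^{1/2}.$$

Suppose from now on that there are only finitely many. By (13), $N_n=\sum_3^nd_iZ_i/S_i$ converges to a limit $N_\infty$. The sequence $b_n-N_n$ is eventually nondecreasing, so $b_n\to b_\infty\in(-\infty,\infty]$. Since $J_n/S_n\to0$, it suffices to exclude $b_\infty\le0$.

*Case 1:* (M4) *holds and $b_\infty\le0$.* Then $\sum d_nM_n/S_n<\infty$. By (M4)(ii) and (12), $R_n\ge cr_n$, and so $H_n\ge cr_n$.

If $b_\infty<0$, (9) shows that $\bar X_nd_n>0$, whence $|X_n|\ge|d_n|$. If $b_\infty=0$, then $r_{n-1}=o(Q_n)$ by (8). As $Q_n\le2r_{n-1}+2nX_n^2$, this gives $r_{n-1}=o(nX_n^2)$ and hence $\bar X_n=o(|X_n|)$.

In both cases $d_nM_n\ge cd_n^2$. Thus $\sum d_n^2/S_n<\infty$, contrary to $J_n\to\infty$.

In the remaining two cases $M$ is nondecreasing. Write

$$b_nS_n=G_n+\sum_1^n(X_i-\bar X_n)Z_i,\qquad G_n=\sum_1^n(X_i-\bar X_n)(M_i-M(\bar X_n)). \tag{17}$$

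Every term of $G_n$ is nonnegative. The error sum in (17) equals $\sum_2^nd_i(Z_i-\bar Z_{i-1})$. By (11), (12) and the Schwarz inequality,

$$b_nS_n\ge G_n-CS_n^{1/2}(J_n^\gamma+\log n). \tag{18}$$

*Case 2:* (M3) *holds and $b_\infty<0$.* By (18) and (4), both $S_n$ and $G_n$ are $O(\log^2n)$. The increments $\bar X_n-\bar X_{n-1}=d_n/(n-1)$ are then absolutely summable, by the Schwarz inequality on dyadic blocks. So $|\bar X_n|\le B$ for some $B$.

A term of $G_n$ with $|X_i|>B+1$ is at least $|M_i|-C$. Hence $\sum_1^n|M_i|\le Cn$, and $\bar Y_n$ is bounded. By (1), $X_n$ is bounded, a contradiction.

*Case 3:* (M3) *holds and $b_\infty=0$.* We begin with two preliminary facts.

Let $\Gamma$ be the event that $b_n\to0$ and no index after a given $n_0$ is inner. On $\Gamma$ we have $N_\infty-N_k\le-b_k$ for $k\ge n_0$. Given $\mathscr F_k$, the variable $N_\infty-N_k$ has mean zero and variance at most $v/S_k$, where $v=\sup_x\mathrm EZ^2(x)$. If $b_k>0$, Cantelli's inequality gives $\mathrm P(\Gamma|\mathscr F_k)\le v/(v+b_k^2S_k)$. By Lévy's zero–one law this probability tends to one on $\Gamma$. Therefore

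$$\limsup b_nS_n^{1/2}\le0. \tag{19}$$

Next, some $i$ with $n/2<i\le n$ has $X_i^2\le2r_n/n$, and thus $Q_i\le6r_n$. Then $c\log n\le H_{i-1}=b_{i-1}^2Q_i=o(r_n)$. So $r_n\ge\log n$.

By Lemma 3 there are infinitely many $n$ with $\sum_1^nX_iZ_i\ge cr_n^{1/2}$. Consider such $n$. We may assume $x=\bar X_n\ge0$. Put $y=\min(x,1)$. From (17), (19) and (11),

$$G_n+cr_n^{1/2}\le Cx(n\ell_n)^{1/2}.$$

It follows that

$$nx^2\ge cr_n/\ell_n,\qquad(n\ell_n)^{1/2}=o(ny),\qquad G_n=o(nxy). \tag{20}$$

By (M1), (M2) and (3) there is a constant $0<\beta<1/2$ with $M(\beta y)\le M(x)/2$. Each $i$ with $X_i<\beta y$ contributes at least $(x/2+X_i^-)(cy+M_i^-)$ to $G_n$. By (20) there are $o(n)$ such indices, and moreover $\sum X_i^-=o(nx)$ and $\sum M_i^-=o(ny)$. The other indices have $M_i\ge cy$. Together with (11) and (20), this gives

$$\sum_1^n|X_i|\le2nx,\qquad\bar Y_j\ge cy\quad(n/2\le j\le n). \tag{21}$$

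Suppose $x\le1$. For $n/2\le j<n$ we have $|\bar X_j|\le4x$ and $|X_{j+1}-\bar X_j|=\bar Y_j/|b_j|\ge cx/|b_j|$. Since $b_j\to0$, this contradicts the first part of (21).

Suppose $x>1$. By (18) and (19), $b_j^2S_j\le Cn^{2\gamma}$ for $n/2\le j\le n$. For these $j$,

$$\frac{S_{j+1}}{S_j}=1+\frac j{j+1}\,\frac{\bar Y_j^2}{b_j^2S_j}\ge1+cn^{-2\gamma}.$$

Choose $2\gamma<\lambda<1$ and let $j=n-\lceil n^\lambda\rceil$. Then $S_j\le S_n\exp(-cn^{\lambda-2\gamma})$, and $|X_i|\le CS_j^{1/2}$ for $i\le j$. Hence

$$nx\le CnS_j^{1/2}+((n-j)r_n)^{1/2}\le C(n^\lambda r_n)^{1/2}.$$

So $nx^2\le Cn^{\lambda-1}r_n$, which contradicts (20). ∎

**Lemma 6.** *The sequence $\{X_n\}$ is bounded a.s.*

**Proof.** We argue on $\Omega$. Put $L_n=\max_{i\le n}|X_i|$, and let $n\to\infty$ through the indices with $|X_{n+1}|>L_n$. We may assume $x=X_{n+1}>0$. Thus $f_n(x)=0$, $x>L_n$ and $x\to\infty$.

Fix a large $k_0$. Let $k$ be the last index in $(k_0,n]$ such that

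$$h_k(x,X_k)M_k<0, \tag{22}$$

and let $k=k_0$ if there is none. Write

$$s^2=S_k/k,\qquad\rho(t)^2=k^{-1}\sum_1^k(X_i-t)^2=s^2+(t-\bar X_k)^2.$$

The function $\rho$ is Lipschitz with constant one, and $\rho(t)\le2x$ for $|t|\le x$. Also $s\le x$ and $H_k=kb_k^2\rho(X_{k+1})^2$.

*Step 1: $X_{k+1}$ is close to $x$.* By (6) and the choice of $k$,

$$b_k(x-X_{k+1})=f_k(x)\le-\sum_{i=k+1}^nh_i(x,X_i)Z_i .$$

Apply (14), which holds simultaneously for all $k$, $n$ and $x$. Its first term is at most $C\Lambda_k^{\gamma-1/2}b_k\rho(X_{k+1})$ by (10). Its second term is at most $CJ_k^{\gamma-1/2}b_k\rho(x)$ by Lemma 5. Since $\rho(X_{k+1})\le\rho(x)+x-X_{k+1}$ and $k_0$ is large, we get

$$0\le x-X_{k+1}\le CJ_k^{\gamma-1/2}\rho(x).$$

In particular $X_{k+1}\ge x/2$. Hence $k\to\infty$, (22) holds, and

$$x-X_{k+1}=o(\rho(x)). \tag{23}$$

*Step 2: the position of $X_k$.* If $k$ were inner, Lemma 4 would give $X_{k+1}-X_k=o(\rho(X_k))$. With (23), this implies $x-X_k=o(\rho(x))$. Then $X_k>0$, and

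$$S_kh_k(x,X_k)=\rho(x)^2-(x-X_k)(x-\bar X_k)>0,$$

contrary to (22). So $k$ is not inner.

If $X_k>0$, it follows that $X_k\ge\bar X_k$. Since $x>\bar X_k$, (22) again fails. Therefore

$$X_k<0,\qquad X_k\le\bar X_k,\qquad h_k(x,X_k)>0. \tag{24}$$

*Step 3: there is little data below $X_k$.* Put $u=\bar X_k-X_k$ and $v=x-\bar X_k$. By (24), $0\le uv<s^2$ and $u+v\ge x\ge s$. So

$$\rho(X_k)^2\rho(x)^2=s^2(u+v)^2+(s^2-uv)^2\le2s^2(u+v)^2 .$$

By (23), $X_{k+1}-X_k\ge(u+v)/2$ and $\rho(X_{k+1})\le2\rho(x)$. Using (7) and $a_k=\rho(X_k)^2/(ks^2)$, we obtain

$$\frac{a_kY_k^2}{H_k}=\frac{s^2(X_{k+1}-X_k)^2}{\rho(X_k)^2\rho(X_{k+1})^2}\ge\frac1{32}.$$

By (10) this implies $\sum_1^ka_iM_i^2\le Ca_kM_k^2$.

If $i\le k$ and $X_i<X_k$, then $|M_i|\ge|M_k|/K$ by (M4)(i), and $a_i\ge a_k\rho(X_i)^2/\rho(X_k)^2$ by (5). The sum of $\rho(X_i)^2$ over these $i$ is therefore at most $C\rho(X_k)^2$. As $X_i<X_k\le\bar X_k$, we have $\rho(X_i)^2\ge\rho(X_k)(X_k-X_i)$. Hence

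$$\sum_1^k(X_k-X_i)^+\le C\rho(X_k). \tag{25}$$

*Step 4: two clusters.* The last inequality in (24) says that

$$\sum_1^k(X_i-X_k)^+(x-X_i)<\sum_1^k(X_k-X_i)^+(x-X_i).$$

Since $0<x-X_i\le2x$, (25) gives

$$\sum_1^k|X_i-X_k|(x-X_i)\le Cx\rho(X_k)\le Cx^2. \tag{26}$$

The left side is at least $(x-L_k)k^{1/2}\rho(X_k)$. So $L_k/x\to1$. As $L_k\le L_n<x$, the ratio of successive distinct values of $L_j$ tends to one. Consequently the number of $i\le k$ with $x/4\le|X_i|\le x/2$ tends to infinity.

The number of $i\le k$ with $|X_i|\le x/8$ also tends to infinity, because $x$ and $k$ do. The point $X_k$ is at distance at least $x/16$ from every member of one of these two groups. Each such member contributes at least $x^2/32$ to the left side of (26). This is a contradiction, so $\mathrm P(\Omega)=0$. ∎

Theorem 1 can now be proved, together with the consistency of the slope.

**Theorem 2.** *Under the hypotheses of Theorem 1, $b_n\to\alpha$ a.s.*

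**Proof of Theorems 1 and 2.** By Lemma 6, (3), (M1) and (M2), we have $c_*|X_i|\le|M_i|\le C|X_i|$ for some $0<c_*\le\alpha$. By (4) and (10), $\Lambda_n$ and $H_n$ are of exact order $\log n$. By (9) and (12),

$$c_*r_n-Cr_n^{1/2}\Lambda_n^\gamma\le R_n\le(r_nH_n)^{1/2}.$$

Hence $r_n=O(\log n)$.

We next bound $S_n$ from below. Among the integers $k=100^j\lceil n^{1/2}\rceil\le n$, $j\ge1$, there is one with $r_k\le1.01\,r_{k/100}$, since otherwise $r_n$ would exceed a positive power of $n$. For this $k$, splitting the sum at $k/100$ gives $\sum_1^k|X_i|\le0.2(kr_k)^{1/2}$. So $S_k\ge r_k/2$. By (11) and (12),

$$H_k=k\bar Y_k^2+(R_k-k\bar X_k\bar Y_k)^2/S_k\le5k\bar Y_k^2+4R_k^2/r_k\le Cr_k+o(\log k).$$

Therefore $S_n\ge S_k\ge c\log n$.

Now

$$(b_n-\alpha)S_n=\sum_1^nX_i\delta(X_i)+\sum_1^nX_iZ_i-\bar X_nW_n-\bar X_n\sum_1^n\delta(X_i). \tag{27}$$

Here $\bar X_n=O((\log n/n)^{1/2})$. For every $\varepsilon>0$ we have $|\delta(X_i)|\le\varepsilon|X_i|+C_\varepsilon X_i^2$. With (11) and (12), this shows that the last three terms of (27) are $o(\log n)$.

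In the first sum, the indices with $|X_i|\le n^{-1/4}$ contribute $o(\log n)$. For the other indices $X_i^2\le(1+o(1))(X_i-\bar X_n)^2$ uniformly, so they contribute at least $-(\alpha-c_*+o(1))S_n$. Thus $\liminf b_n\ge c_*$.

Since $n\bar Y_n^2\le H_n$, (1) now gives $X_{n+1}=O((\log n/n)^{1/2})$. This proves Theorem 1. The first sum in (27) is then $o(\log n)$ as well, which proves Theorem 2. ∎

The next theorem shows that (1) performs as well as the RM process with the optimal constant $A=1/\alpha$.

**Theorem 3.** *Assume the hypotheses of Theorem 1 and* (Z3). *Then $n^{1/2}(X_n-\theta)$ converges in law to $N(0,\sigma^2/\alpha^2)$, and a.s.*

$$\limsup_{n\to\infty}\ \pm\Big(\frac n{2\log\log n}\Big)^{1/2}(X_n-\theta)=\frac\sigma\alpha,\qquad\sum_1^n(X_i-\theta)^2\sim\frac{\sigma^2}{\alpha^2}\log n.$$

**Proof.** Put $A_n=\sum_1^n|X_i|$, which tends to infinity because $r_n$ does. By (1),

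$$X_{n+1}+\frac{\bar Z_n}\alpha=\Big(1-\frac\alpha{b_n}\Big)\Big(\bar X_n+\frac{\bar Z_n}\alpha\Big)-\frac1{nb_n}\sum_1^n\delta(X_i)=o\Big(\frac{A_n}n+|\bar Z_n|\Big). \tag{28}$$

So eventually $A_{n+1}\le(1+1/(4n))A_n+2|\bar Z_n|/\alpha$. Iteration yields

$$A_n\le Cn^{1/4}\Big(1+\sum_{i<n}i^{-1/4}|\bar Z_i|\Big).$$

This is $O_P(n^{1/2})$, and it is $O((n\ell_n)^{1/2})$ a.s.

The conditional variances of the $Z_n$ tend to $\sigma^2$. The first two assertions therefore follow from (28), the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) and the law of the iterated logarithm for $W_n$.

Finally, $d_n^2/S_n=O(\ell_n/(n\log n))$, so $na_n\to1$. By (8) and the strong laws, $H_n\sim\sigma^2\log n$. Also $H_n=b_n^2Q_{n+1}=b_n^2(r_n+O(\ell_n))$. This gives the last assertion. ∎

We turn to the omission of early observations. Let $\bar X_{m,n}$, $\bar Y_{m,n}$, $\bar Z_{m,n}$, $r_{m,n}$, $S_{m,n}$ and $b_{m,n}$ be computed from the indices $m,\dots,n$. Consider the process

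$$X_{n+1}=\bar X_{m,n}-\bar Y_{m,n}/b_{m,n},\qquad m=m(n)<n, \tag{29}$$

where $m(n)$ is $\mathscr F_n$-measurable. Let $\mathscr C$ be the event that (29) is defined for all $n$, that $X_n\to\theta$, and that $b_{m(n),n}\to\alpha$.

**Theorem 4.** *Assume* (M1), (M2), (Z4), *and either* (M3) *or* (M4).

(i) *Let $\kappa_n\to\infty$ be nonrandom and let $\eta>0$. There is an $n_0$ such that $\mathrm P(\mathscr C)\ge1-\eta$ for every rule with $m(n)=1$ for $n\le n_0$ and $m(n)\le n(\log n)^{-\kappa_n}$ for $n>n_0$. For each such rule, $n^{1/2}(X_{n+1}-\theta+\bar Z_n/\alpha)1_{\mathscr C}\to0$ in probability.*

(ii) *If $m(n)=\lceil n(\log n)^{-\kappa}\rceil$ for all large $n$, with $0<\kappa<\infty$ fixed, then $\mathrm P(\mathscr C)=0$.*

**Proof.** The $Z_n$ are now independent $N(0,\sigma^2)$ variables. Write $b_n$ for $b_{m(n),n}$. If the process becomes undefined, put $X_i=0$ thereafter. Four estimates are needed.

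For predictable $u_i$, the sums $\sum_1^nu_iZ_i$ can be represented as values of a Brownian motion at the times $\sigma^2\sum_1^nu_i^2$. The Gaussian tail bound, summed over pairs of integer times, gives for all $m\le n$

$$\Big|\sum_m^nu_iZ_i\Big|\le\xi\Big(1+\sum_m^nu_i^2\Big)^{1/2}\Big(\log\Big(2+\sum_1^nu_i^2\Big)\Big)^{1/2}. \tag{30}$$

Here $\xi$ is a finite random variable whose law does not depend on $\{u_i\}$.

Next, sum the identity

$$\frac{W_{i-1}^2}{i(i-1)}=\frac{W_{i-1}^2}{i-1}-\frac{W_i^2}i+\frac{2W_{i-1}Z_i}i+\frac{Z_i^2}i .$$

Using (11), (30) and the convergence of $\sum(Z_i^2-\sigma^2)/i$, we get, uniformly in $m\le n$,

$$\Big(\sum_m^n\bar Z_i^2\Big)^{1/2}=\sigma(\log(n/m))^{1/2}+O(\ell_n^{1/2})\quad\text{a.s.} \tag{31}$$

Hardy's inequality gives

$$\Big(\sum_{i=p}^n(A_i/i)^2\Big)^{1/2}\le2A_pp^{-1/2}+2r_{p,n}^{1/2}. \tag{32}$$

Finally, put $e_{i+1}=X_{i+1}+\bar Z_i/\alpha$. Suppose $m=m(i)\le i/2$ and $|b_i-\alpha|\le\varepsilon\le\alpha/2$. The identity in (28), applied to the indices $m,\dots,i$, gives

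$$|e_{i+1}|\le C_0\Big\{\varepsilon\Big(\frac{A_i}i+|\bar Z_i|\Big)+\frac1i\sum_1^i|\delta(X_j)|+|\bar Z_{m,i}-\bar Z_i|\Big\}, \tag{33}$$

where $C_0$ depends only on $\alpha$. By (11), the last term is $O((m\ell_i)^{1/2}/i)$.

*Proof of* (i). Decreasing $\kappa_n$ if necessary, we may assume that $p=\lceil n(\log n)^{-\kappa_n}\rceil\ge n^{1/2}$ for large $n$.

Outside an event of probability $\eta/2$, the constants in (11), (30) with $u_i=X_i$, and (31) are at most a nonrandom $B_0$, the same for every rule. By Theorem 3 we can choose a nonrandom $B\ge4B_0/\alpha$ so that, outside an event of probability $\eta/4$, the process (1) satisfies $|X_i|\le B(\ell_i/i)^{1/2}$ for all $i$. Fix a small $\varepsilon>0$. Consider the statement

$$|X_i|\le B(\ell_i/i)^{1/2}\quad(i\le n),\qquad|b_i-\alpha|\le\varepsilon\quad(n_0^{1/2}\le i<n). \tag{34}$$

By Theorem 2, for large $n_0$ it holds at $n=n_0$ outside a further event of probability $\eta/4$. We work outside these three events and proceed by induction. All constants in the induction are nonrandom and independent of $n_0$ and of the rule.

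Assume (34) for some $n\ge n_0$. Then $A_i\le2B(i\ell_i)^{1/2}$ and $\sum_1^i|\delta(X_j)|\le\varepsilon A_i+C_\varepsilon$ for $i\le n$. Since $\kappa_n\to\infty$, (33) gives for $p\le i<n$

$$|e_{i+1}|\le2C_0\varepsilon(A_i/i+|\bar Z_i|)+C_\varepsilon i^{-1/2}/\log i. \tag{35}$$

Take Euclidean norms over this range and use (31) and (32). If $\varepsilon$ is small and $n_0$ is large, the result is

$$r_{m,n}\ge r_{p,n}\ge c\kappa_n\ell_n .$$

By (34), $\bar X_{m,n}=O((\ell_n/n)^{1/2})$ and $r_n=O(\ell_n\log n)$. Hence $S_{m,n}=r_{m,n}-O(\ell_n)$. Consider the analogue of (27) for the indices $m,\dots,n$. Its first term is $o(r_{m,n})$ by (34) and (M2). Its second is $O((r_{m,n}\ell_n)^{1/2})$ by (30). Its last two are $O(\ell_n)$.

Thus $|b_n-\alpha|\le\varepsilon_n'$ for a nonrandom sequence $\varepsilon_n'\to0$ which does not depend on $n_0$. Choose $n_0$ so that $\varepsilon'_n\le\varepsilon$ for $n\ge n_0$. Then (35) also holds for $i=n$. For small $\varepsilon$ it gives $|X_{n+1}|\le B(\ell_{n+1}/(n+1))^{1/2}$. This completes the induction, and $\mathscr C$ occurs.

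On $\mathscr C$, (33) gives $e_{i+1}=o(A_i/i+|\bar Z_i|)+O(i^{-1/2}/\log i)$. The last assertion of (i) follows as in the proof of Theorem 3.

*Proof of* (ii). On $\mathscr C$, (33) gives

$$e_{i+1}=o(A_i/i+|\bar Z_i|)+O(i^{-1/2}(\log i)^{-\kappa/3}).$$

As before, $A_n=O((n\ell_n)^{1/2})$. Now $\log(n/m)=O(\ell_n)$, so (31) and (32) give

$$r_{m,n}=O(\ell_n),\qquad\sum_m^ne_i^2=o(\ell_n).$$

Since $b_n\to\alpha$ and $X_n\to0$, the analogue of (27) shows that $\sum_m^nX_i(Z_i-\bar Z_{m,n})=o(\ell_n)$. By (30) and (11), the same is true with $e_i$ in place of $X_i$. Subtracting, we find that on $\mathscr C$

$$\Phi_n(Z):=\sum_{i=m}^n\bar Z_{i-1}(Z_i-\bar Z_{m,n})=o(\ell_n). \tag{36}$$

We show that (36) has probability zero. Let $n=2^j$. Define a vector $g$ by $g_i=\sigma(\ell_n/n)^{1/2}$ for $n/2<i\le n$ and $g_i=0$ otherwise. Direct summation gives

$$\Phi_n(g)\sim\tfrac14(1-\log2)\sigma^2\ell_n .$$

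Since $\Phi_n$ is a quadratic form, $\Phi_n(Z+g)+\Phi_n(Z-g)-2\Phi_n(Z)=2\Phi_n(g)$. So for some $t\in\{-1,0,1\}$ the event $|\Phi_n(Z+tg)|\ge\Phi_n(g)/2$ has conditional probability at least $1/3$ given $\mathscr F_{n/2}$.

The likelihood ratio of the shift $tg$ has second moment at most $\exp(|g|^2/\sigma^2)=\exp(\ell_n/2)$. By the Schwarz inequality,

$$\mathrm P\big(|\Phi_n(Z)|\ge\Phi_n(g)/2\ \big|\ \mathscr F_{n/2}\big)\ge\tfrac19e^{-\ell_n/2}\ge cj^{-1/2}.$$

By Lévy's extension of the Borel–Cantelli lemma, these events occur for infinitely many $j$ a.s. Hence $\mathrm P(\mathscr C)=0$. ∎

Theorem 4(i) requires that nothing be discarded up to time $n_0$. We have not proved almost sure convergence for rules which discard from the outset. Part (ii) excludes the joint strong consistency of the approximations and the slope. It leaves open whether $n^{1/2}(X_n-\theta)$ can still have the efficient limit law.
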